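# The Equi-Lipschitz Constant of Approximate Subgradient Selections Is Either Polynomial or Busy Beaver

Claude

*Autonomous unpublished manuscript*

**Abstract**—The universal approximation theorem for parameterized max-affine (PMA) networks was derived from $\epsilon$-selections of subdifferential mappings that share one Lipschitz constant. The growth of the best such constant is determined for every number $n$ of condition variables and $m$ of decision variables. It is $\Theta(\epsilon^{-m})$ if $n=1$ or $m=1$. Otherwise it is $\mathrm{BB}(\Theta(\epsilon^{-(n+m)}))$, where $\mathrm{BB}$ is the busy beaver function, so it is finite but has no computable bound. The second estimate also holds for the size of ReLU networks that implement the selections. The same rates are optimal in Cellina's approximate selection theorem. Non-computable growth already occurs for one Lipschitz, polynomial-time computable PMA network with five pieces.

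## I. Introduction

A conditional decision is often made by minimizing a cost $f(x,u)$ that is convex in the decision $u\in\mathbb R^m$ for each condition $x\in\mathbb R^n$. Kim and Kim [1] showed that such *parameterized convex* functions are uniformly approximated by PMA networks
$$\max_{1\le i\le I}\big(\langle a_i(x),u\rangle+b_i(x)\big)$$
with continuous $a_i$ and $b_i$. Their slopes $a_i$ come from the subdifferential mappings $x\mapsto\partial_u f(x,u_i)$. These mappings may jump, so each is replaced by an *$\epsilon$-selection*, a map whose graph stays within $\epsilon$ of the graph of the mapping. The key step, [1, Theorem 2], asserts that one Lipschitz constant serves for all the $u_i$.

The size of this constant matters when the slopes are implemented by an embedded network. However, the standard construction of $\epsilon$-selections [2], [3] gives a constant that depends on the modulus of upper hemicontinuity of the mapping. This leaves a natural question: *how does the best constant depend on $\epsilon$?*

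In this study, the best constant $\Lambda_{n,m}(\epsilon)$ on the unit cube is shown to satisfy
$$
\Lambda_{n,m}(\epsilon)=
\begin{cases}
\Theta(\epsilon^{-m}), & \min(n,m)=1,\\[2pt]
\mathrm{BB}\big(\Theta(\epsilon^{-(n+m)})\big), & \min(n,m)\ge 2.
\end{cases}\tag{1}
$$
A graph in $\mathbb R^{n+m}$, seen at resolution $\epsilon$, is described by $O(\epsilon^{-(n+m)})$ bits. The second line therefore says that the constant is essentially as large as any number computable from such a description. The lower bound is obtained by forcing a selection to avoid points that move in a plane. The motion of these points spells out a program, and they can be avoided exactly when the program halts.

Section II collects the background and earlier work. Section III states the main results and their meaning for implementation. Section IV gives a single cost function that exhibits the growth, and Section V concludes. The longer proofs are in the appendices.

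## II. Preliminaries

Throughout, $X=[0,1]^n$, $U=[-1,1]^m$ and $0<\epsilon<1$. Norms are Euclidean unless indicated, and $B(K,r)$ is the set of points at distance at most $r$ from $K$. Positive constants $c,C$ may depend on $n$, $m$ and the universal machine fixed below.

### A. Set-valued and convex analysis

A multivalued function $\Gamma:X\to\mathbb R^m$ is called *admissible* if its graph is closed and its values are nonempty convex subsets of the unit ball. Such a function is upper hemicontinuous.

**Definition 1 ($\epsilon$-selection).** A map $h:X\to\mathbb R^m$ is an $\epsilon$-selection of $\Gamma$ if $\mathrm{Graph}(h)\subset B(\mathrm{Graph}(\Gamma),\epsilon)$.

Cellina's theorem states that an admissible $\Gamma$ has a continuous $\epsilon$-selection for every $\epsilon>0$ [2], [3, Theorem 9.2.1].

Let $f:X\times U\to\mathbb R$ be continuous, and convex and $1$-Lipschitz in $u$. For interior $u$, put $\Gamma_u(x)=\partial_u f(x,u)$. Passing to the limit in the subgradient inequality shows that $\Gamma_u$ is admissible.

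A *network of size $M$* has at most $M$ ReLU units. Each unit takes an affine function of the input and of earlier units, and the output is affine in the input and the units. The weights are arbitrary reals. Networks with rational weights are dense in $C(X,\mathbb R^m)$.

**Definition 2 (Equi-Lipschitz constant).** $\Lambda_{n,m}(\epsilon)$ is the least $M$ such that, for every $f$ and $u$ as above, $\Gamma_u$ has an $M$-Lipschitz $\epsilon$-selection. $\Sigma_{n,m}(\epsilon)$ is defined in the same way with networks of size $M$.

All upper bounds below are proved for every admissible $\Gamma$. The matching lower bounds use continuous maps $g$ into the unit ball, which occur as $\Gamma_u$ for $f(x,u)=\langle g(x),u\rangle$. Hence (1) also describes the optimal constant in Cellina's theorem.

### B. Computability

Fix an optimal universal machine whose programs $p$ are binary strings and whose outputs are natural numbers [4]. Let $\mathrm{BB}(k)$ be the largest output of a halting program of length $|p|\le k$. This function eventually exceeds every computable function. Two properties are used.

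- **(P1)** If $\psi$ is partial computable, then $\psi(z)\le\mathrm{BB}(|z|+O(1))$ wherever $\psi$ is defined.
- **(P2)** If $\Psi$ is total computable, then $\Psi(k,\mathrm{BB}(k/2))<\mathrm{BB}(k)$ for all large $k$.

The first is the optimality of the machine. The second follows because $\Psi(k,\mathrm{BB}(k/2))+1$ is computable from $k/2+O(\log k)$ bits.

Semialgebraic sets are given by first-order formulas with rational coefficients. By Tarski's theorem [5], it is decidable whether such a set contains the graph of a given rational network. It is also decidable whether it contains the graph of some network of a given size.

### C. Related works

Quantitative selection theorems usually assume regular dependence on $x$, as in [6], or concern the existence of an exact Lipschitz selection [7]. The closest result without such assumptions is Sendov's universal estimate [8]. It approximates the completed graph of any bounded scalar function on an interval by a polynomial of degree $N$, with Hausdorff error $O(\log N/N)$. No sharp uniform bound for vector-valued $\epsilon$-selections appears to have been recorded.

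The principle that undecidability forces non-computable geometric bounds is familiar from the work of Gromov, Nabutovsky and Weinberger [9], [10]. Undecidable extension and robustness problems in higher dimensions appear in [11], [12]. The usual argument takes a target whose fundamental group has an unsolvable word problem. An open subset of the plane has a free fundamental group and cannot serve as such a target, which is why moving obstacles are used here.

Appendix B uses Mihailova's fiber product [13], which Makanina applied to braid groups [14]. Conjugating a block of trivial product by braid moves, in order to reach a normal closure, appears in the work of Liberman and Teicher [15]. The translation of a section problem into an equation in a group is standard; see [16].

## III. Main Result

### A. Upper bound in all dimensions

**Theorem 1 (Uniform bound).** *For all $n,m\ge1$, both $\Lambda_{n,m}(\epsilon)$ and $\Sigma_{n,m}(\epsilon)$ are at most $\mathrm{BB}(C\epsilon^{-(n+m)})$.*

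*Proof.* Let $\Gamma$ be admissible and put $N=\lceil\sqrt{n+m}/\epsilon\rceil$. Divide $X\times[-2,2]^m$ into closed cubes of side $1/N$. Let $K$ be the union of those that meet $\mathrm{Graph}(\Gamma)$, so that $K\subset B(\mathrm{Graph}(\Gamma),\epsilon)$.

The remaining cubes are at positive distance from the graph. By Cellina's theorem and density, $K$ therefore contains the graph of a rational network.

Consider the algorithm that is given $K$, searches for such a network, and outputs an integer bounding its size and its Lipschitz constant. Its input is a string of $4^mN^{n+m}$ bits, so (P1) gives the claim. ∎

**Remark 1.** In [1, Appendix A], the radii supplied by upper hemicontinuity of $\Gamma_{u_i}$ are treated as independent of $i$. This fails for $f(x,u)=|u-x|$ and a dense sequence $u_i$. The statement of [1, Theorem 2] is nevertheless true. For any compact condition space, the argument above produces only finitely many sets $K$.

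### B. One condition variable or one decision variable

**Theorem 2 (Polynomial regime).** *If $\min(n,m)=1$, then $c\epsilon^{-m}\le\Lambda_{n,m}(\epsilon)\le C\epsilon^{-m}$ for all small $\epsilon$.*

*Proof.* See Appendix A. ∎

### C. At least two variables of each kind

The lower bound rests on the following encoding of programs.

**Theorem 3 (Encoding at optimal resolution).** *Let $n,m\ge2$. There is a rational $c>0$ such that, with*
$$\epsilon_k=c\big/\big\lceil (k+1)^{1/(n+m)}\big\rceil,$$
*one can compute from each program $p$ a semialgebraic set $W_p\subset X\times B(0,\tfrac12)$ with the following properties.*

*(i) If $p$ halts, then $W_p$ contains the graph of a continuous map on $X$.*

*(ii) If $p$ does not halt, then $B(W_p,2\epsilon_{|p|})$ contains no such graph.*

*Proof.* See Appendix B. ∎

**Corollary 3.1.** *For every large $k$, there is a halting program $p$ with $|p|\le k$ such that $B(W_p,\epsilon_{|p|})$ contains neither the graph of a $\mathrm{BB}(k/2)$-Lipschitz map nor that of a network of size $\mathrm{BB}(k/2)$.*

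*Proof.* An $M$-Lipschitz map $h$ is approximated coordinatewise by $\min_y\big(h_i(y)+M\|x-y\|_1\big)$, where $y$ runs over a fine grid. Hence there is a computable $\nu(k,M)\ge M$ such that every $M$-Lipschitz map is within $\epsilon_k$ of a network of size $\nu(k,M)$.

Define $\Psi(k,M)$ as follows. List the programs $p$ with $|p|\le k$ for which $B(W_p,2\epsilon_{|p|})$ contains the graph of a network of size $\nu(k,M)$. This list is computable, and its members halt by Theorem 3(ii). Run them and return the largest output, or $0$ if the list is empty. Thus $\Psi$ is total computable.

If the corollary fails for $k$, then the list for $M=\mathrm{BB}(k/2)$ contains every halting program of length at most $k$. Hence $\Psi(k,\mathrm{BB}(k/2))=\mathrm{BB}(k)$, which contradicts (P2) for large $k$. ∎

**Theorem 4 (Busy beaver regime).** *If $n,m\ge2$, then both $\Lambda_{n,m}(\epsilon)$ and $\Sigma_{n,m}(\epsilon)$ are at least $\mathrm{BB}(c\epsilon^{-(n+m)})$ for all small $\epsilon$.*

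*Proof.* Take the largest $k$ with $\epsilon\le\epsilon_k$. It is at least a constant times $\epsilon^{-(n+m)}$. Choose $p$ by Corollary 3.1, and choose $g$ with graph in $W_p$ by Theorem 3(i). Every $\epsilon$-selection of $g$ has its graph in $B(W_p,\epsilon_{|p|})$. Its Lipschitz constant, and its size if it is a network, therefore exceed $\mathrm{BB}(k/2)$. ∎

Theorems 1, 2 and 4 prove (1).

**Remark 2 (Polynomials).** A polynomial $\epsilon$-selection of degree $D$ is bounded by $2$ on $X$, so it is $CD^2$-Lipschitz by Markov's inequality. Consequently, Sendov's universal estimate has no analogue with a computable rate for maps from a square to a disk.

### D. Implementation guidelines

Theorem 4 does not obstruct the approximation of $f$ itself, provided the slopes are not required to be $\epsilon$-selections. Choose an element of $\Gamma_u(y)$ at each point $y$ of the grid of mesh $1/N$, and let $a$ be the multilinear interpolant. Then $a$ is $2\sqrt n\,N$-Lipschitz. Averaging the subgradient inequalities at the corners of a cell gives
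$$f(x,u)+\langle a(x),u'-u\rangle\le f(x,u')+2\omega(\sqrt n/N),$$
where $\omega$ is a modulus of continuity of $f$. The maximum of the left side over a $\delta$-net of interior points $u$ is a PMA network with error at most $2\omega(\sqrt n/N)+2\delta$.

Thus the large cost comes from requiring each slope to be close to an actual subgradient at $u$ for a nearby condition. An average of such subgradients is enough for function values.

## IV. Example

In Theorem 4, the cost function depends on $\epsilon$. The following example is fixed, as in [1, Theorem 2], and is easy to evaluate.

**Theorem 5 (A single PMA network).** *For $n=m=2$, there is a PMA network $f$ with five pieces that is Lipschitz in $(x,u)$, computable in polynomial time, and has the following property. For all small $\epsilon$, every $\epsilon$-selection of $\Gamma_0$ has Lipschitz constant greater than*
$$\mathrm{BB}\big(\tfrac16\log_2(1/\epsilon)-1\big).$$
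*The same bound holds for the size of any network that is an $\epsilon$-selection.*

*Proof.* Assign to the programs $p$ of length $\ell$ squares $X_p\subset X$ of side $2^{-2\ell-1}$, with disjoint interiors, in the strip $2^{-\ell-1}\le x_1\le2^{-\ell}$. Let $X_p'$ be the concentric square with one third of the side. Let $\phi_p$ be the nearest-point projection onto $X'_p$ followed by the homothety onto $X$. Let $\chi_p$ be a piecewise linear cutoff, supported in $X_p$ and equal to $1$ on the concentric square with two thirds of the side.

For each $p$, search for a rational network $g_p$ with $\|g_p\|_\infty\le1$ whose graph lies in $B(W_p,\epsilon_\ell/2)$. The search ends exactly when $p$ halts. In that case put
$$a_p=2^{-\ell-2}\chi_p\,(g_p\circ\phi_p).$$
Prolong the computation until its number of steps $T_p$ exceeds $2^\ell$ and computed Lipschitz bounds for $\chi_p$ and $a_p$. Summing over the halting programs, define
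$$a=\sum_p a_p,\qquad \eta=\sum_p2^{-T_p}\chi_p,\qquad f(x,u)=\max\{\|u\|_\infty,\ \langle a(x),u\rangle+\eta(x)\}.$$
The sums converge uniformly, so $f$ is a PMA network with five pieces. It is $1$-Lipschitz in $u$.

On $X_p$, the difference $f-\|u\|_\infty$ lies in $[0,2^{-T_p}]$. It vanishes on $\partial X_p$ and wherever $\|u\|_\infty\ge2^{1-T_p}$. Its Lipschitz constant in $x$ is therefore at most $4T_p2^{-T_p}\le2$. To evaluate $f$ within $2^{-j}$, it suffices to run the at most $2j$ computations with $2^\ell\le j$ for $j$ steps each.

Where $\chi_p=1$ and $p$ halts, only the fifth piece is active near $u=0$. Hence $\Gamma_0(x)=\{2^{-\ell-2}g_p(\phi_p(x))\}$ there. Let $h$ be an $\epsilon$-selection of $\Gamma_0$, and put $k=\lfloor\frac13\log_2(1/\epsilon)\rfloor$. For halting $p$ with $\ell\le k$, define
$$h_p=2^{\ell+2}\,h\circ(\phi_p|_{X_p'})^{-1}.$$
For large $k$, its graph is within $C4^k8^{-k}\le\epsilon_\ell/2$ of the graph of $g_p$. It therefore lies in $B(W_p,\epsilon_\ell)$. Passing from $h$ to $h_p$ increases neither the Lipschitz constant nor the network size, so Corollary 3.1 completes the proof. ∎

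## V. Conclusion

The equi-Lipschitz constant of $\epsilon$-selections of subdifferential mappings was determined in all dimensions. It has order $\epsilon^{-m}$ when either the condition or the decision is scalar. In every other case it is the busy beaver function evaluated at order $\epsilon^{-(n+m)}$, and so is the required network size. The multiplicative constant inside $\mathrm{BB}$ was not determined. It also remains open how much the logarithm in Theorem 5 can be improved for a single computable cost function.

## Appendix A: Proof of Theorem 2

Let $\Gamma$ be admissible. Being upper hemicontinuous with connected values, it maps connected sets to connected sets.

*Upper bound for $m=1$.* Use the interpolant $a$ of Section III-D with $N=\lceil\sqrt n/\epsilon\rceil$. For each grid cell $J$, the set $\Gamma(J)$ is an interval, so $a(J)\subset\Gamma(J)$. Thus $a$ is a $C\epsilon^{-1}$-Lipschitz $\epsilon$-selection.

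*Upper bound for $n=1$.* Put $N=\lceil2/\epsilon\rceil$, choose $y_i\in\Gamma(i/N)$, and let $J=[i/N,(i+1)/N]$. A maximal $\epsilon/4$-separated subset of $\Gamma(J)$ has at most $C\epsilon^{-m}$ points. The open $\epsilon/4$-balls about these points cover the connected set $\Gamma(J)$.

Hence $y_i$ and $y_{i+1}$ are joined by a polygonal path with vertices in $\Gamma(J)$ and at most $C\epsilon^{-m}$ edges, each of length at most $\epsilon/2$. Traversing this path at constant speed on $J$ gives a $C\epsilon^{-m}$-Lipschitz $\epsilon$-selection.

*Lower bound.* Let $n=1$. Take a simple path along grid edges through all the points $y_0,\dots,y_K$ of $10\epsilon\mathbb Z^m\cap[-m^{-1/2},m^{-1/2}]^m$. Then $K\ge c\epsilon^{-m}$. Let $g$ traverse this path on $[\frac12,\frac12+\epsilon]$ and be constant before and after.

On $[\frac12-\epsilon,\frac12+2\epsilon]$, a continuous $\epsilon$-selection of $g$ travels from $B(y_0,\epsilon)$ to $B(y_K,\epsilon)$ inside the $\epsilon$-neighborhood of the path. Each ball $B(y_i,2\epsilon)$ with $0<i<K$ separates these two ends, and the balls are at least $6\epsilon$ apart. The selection therefore has length at least $6\epsilon(K-2)$, and its Lipschitz constant is at least $2(K-2)$.

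For $n>1$, let $g$ depend only on $x_1$ and restrict the selection to a line. ∎

## Appendix B: Proof of Theorem 3

The halting problem is first translated into an equation among braids, then into a problem in two planar strips. Finally, the strips are folded into cubes.

**Lemma B.1.** *There are a finitely presented group $Q=\langle q_1,\dots,q_d\mid\mathcal R\rangle$ and computable words $w_p$ of length $4|p|+4$ with the following property. If $p$ halts, then $w_p=1$ in $Q$. Otherwise $w_p$ does not commute with $q_1$.*

*Proof.* In the free group on $\alpha_0,\alpha_1,\zeta$, put $\zeta_p=\alpha_p\zeta\alpha_p^{-1}$, where $\alpha_p$ is the word in $\alpha_0,\alpha_1$ spelled by $p$. The $\zeta_p$ freely generate a subgroup. Adjoin a letter $\tau$ that commutes with $\zeta_p$ for each halting $p$. By Britton's lemma, $w_p=\tau\zeta_p\tau^{-1}\zeta_p^{-1}$ is trivial exactly when $p$ halts.

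This group is finitely generated and has recursively enumerable relations. By Higman's theorem it embeds in a finitely presented group $Q_0$ [17, Chapter IV]. Include the four letters among the generators of $Q_0$, and put $Q=\langle q_1\rangle*Q_0$. ∎

The group $Q$ is now fixed. Let $e_1,\dots,e_{2d}$ be the list $q_1,q_1^{-1},\dots,q_d,q_d^{-1}$. Fix integers $N_1,N_2\ge2$ and a word $w$ of length at most $N_1N_2$. Constants will not depend on $N_1$, $N_2$ or $w$.

### A. Moving points

For $0\le i\le N_2$, *block $i$* consists of the points $(10di+j,\,j)$ with $1\le j\le2d$. Block $0$ is the *head*, and the other blocks form the *tape*. Their union is the rest configuration $P_0$.

Put $*=(0,20d)$. The group $F=\pi_1(\mathbb R^2\setminus P_0,*)$ is free on loops $z_{ij}$. The loop $z_{ij}$ runs horizontally from $*$, descends to the $j$th point of block $i$, goes counterclockwise around it along a unit square, and returns. Let $F_0$ and $F'$ be the subgroups generated by the loops of the head and of the tape.

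Let $\theta$ be the homomorphism $z_{ij}\mapsto e_j$ into the free group on $q_1,\dots,q_d$. Let $\lambda:F\to Q$ be the induced homomorphism. The loop $\delta_i=z_{i1}\cdots z_{i,2d}$ around block $i$ satisfies $\lambda(\delta_i)=1$.

Let $\mathcal C$ be the space of planar sets with $|P_0|$ points, and put $\mathcal E=\{(P,y):P\in\mathcal C,\ y\notin P\}$. The projection $\mathcal E\to\mathcal C$ is a fiber bundle and $\mathcal C$ is aspherical [18, Chapter 1]. Thus $F$ embeds in $\pi_1(\mathcal E)$.

A braid performed below $*$ lifts to $\mathcal E$ by keeping $y=*$. This gives $\pi_1(\mathcal E)=F\rtimes\pi_1(\mathcal C)$. Paths are composed from left to right, so $z^\beta=\beta^{-1}z\beta$ is the loop $z$ dragged along by the braid $\beta$. Three kinds of braids are needed.

**Twists.** For $1\le l\le d$, put $y=z_{01}\cdots z_{0,2l-1}$ and $y'=y^{-1}\delta_0$. Let $\gamma(q_l)$ be a full twist of the first $2l-1$ points of the head, together with an opposite full twist of its other points. Choose the direction so that
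$$z_{0j}\mapsto y^{-1}z_{0j}y\quad(j<2l),\qquad z_{0j}\mapsto y'z_{0j}y'^{-1}\quad(j\ge2l).$$
Extend $\gamma$ to a homomorphism on the free group. The twists fix $F'$ pointwise and preserve $F_0$. Since $\lambda(y)=q_l$ and $\lambda(y')=q_l^{-1}$,
$$\lambda(z^{\gamma(\omega)})=\omega^{-1}\lambda(z)\,\omega\qquad(z\in F_0).\tag{B.1}$$

**Pushes.** Identify $F'$ with the fundamental group of the plane minus the tape, joining the head to $*$ from above. For $\xi\in F'$, let $\Pi(\xi)$ shrink the head, translate it along $\xi$, and expand it again. Then $\Pi$ is a homomorphism, and its image commutes with the twists.

Killing $\delta_0$ amounts to collapsing a small circle around the head. The fiber then becomes the plane minus the tape, with a punctured sphere attached at the position of the head. The push moves the point of attachment along $\xi$. Since $\lambda(\delta_0)=1$, it follows that
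$$\lambda(z^{\Pi(\xi)})=\lambda(\xi z\xi^{-1})\ \ (z\in F_0),\qquad \lambda(z^{\Pi(\xi)})=\lambda(z)\ \ (z\in F').\tag{B.2}$$

**The shift.** The braid $\mu$ has four steps:

1. Block $N_2$ moves down by $4d$.
2. It moves left until it is below block $1$.
3. The other tape blocks move right by $10d$.
4. The lowered block moves up into the vacant place.

The shift fixes $F_0$ pointwise, and $z_{ij}^\mu=z_{i+1,j}$ for $1\le i<N_2$. The blocks move rigidly, so $z_{N_2,j}^\mu$ is a conjugate of $z_{1j}$ by a word in the $\delta_i$. Hence $\mu$ preserves $\lambda$. It commutes with the twists, and dragging the path of the head along $\mu$ gives
$$\mu^{-1}\Pi(\xi)\mu=\Pi(\xi^\mu).\tag{B.3}$$

Let $t_1,\dots,t_s$ be the braids
$$\mu,\qquad \gamma(e_j)\Pi(z_{1j})\ \ (1\le j\le2d),\qquad \gamma(R)\ \ (R\in\mathcal R),$$
and let $H$ be the group they generate. The number $s$ is a constant.

**Lemma B.2.** *For $\beta\in H$ and $z\in F$, one has $\lambda(z^\beta)=\lambda(z)$. Moreover, $\Pi(\xi)\in H$ whenever $\xi\in F'$ and $\lambda(\xi)=1$.*

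*Proof.* The first claim holds for the generators by (B.1), (B.2) and the description of $\mu$.

By (B.3), conjugation by powers of $\mu$ puts $\gamma(e_j)\Pi(z_{ij})$ in $H$ for every $i\ge1$. Therefore $\gamma(\theta(\xi))\Pi(\xi)\in H$ for all $\xi\in F'$. The restriction of $\theta$ to $F'$ is onto, so conjugating $\gamma(R)$ by these elements gives every $\gamma(\omega R\omega^{-1})$. Thus $\gamma(\omega)\in H$ whenever $\omega=1$ in $Q$. Taking $\omega=\theta(\xi)$ proves the second claim. ∎

The word $w$ is supplied through *passes* of the head. A pass selects at most one point in each tape block and raises the selected points by $8d$. The head then moves up by $4d$, right by $10d(N_2+1)$, up by $8d$, left by $10d(N_2+1)$, and down by $12d$. Finally, the selected points are lowered.

The head travels counterclockwise around exactly the raised points. The pass therefore represents the push along the left-to-right product of the selected loops $z_{ij}$. One pass can spell any word of length at most $N_2$. Thus $N_1$ passes give a braid
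$$\sigma=\Pi(\xi),\qquad\theta(\xi)=w.$$

Put $v=z_{01}z_{11}^{-1}$, so that $\lambda(v)=1$. For $t\in\pi_1(\mathcal E)$, write $[t]=\{ztz^{-1}:z\in F\}$.

**Lemma B.3.** *The relation*
$$t_1\cdots t_s\,\sigma v\sigma^{-1}\in[t_1]\cdots[t_s][v]\tag{B.4}$$
*holds if $w=1$ in $Q$, and fails if $w$ does not commute with $q_1$.*

*Proof.* For $z\in F$ and any $t$,
$$[t][z]=[z][t]=[t][z^t].$$
To see this, let $a\in[t]$ and $b\in[z]$. The first equality follows from $ba=(bab^{-1})b$ and $ab=b(b^{-1}ab)$. The second follows from $ba=a(a^{-1}ba)$, because $a\in Ft$ and so conjugation by $a$ maps $[z]$ bijectively onto $[z^t]$.

Consequently, the set $[t_1]\cdots[t_s][z]$ is unchanged when $z$ is replaced by $z^{t_i}$. Indeed, move $[z]$ next to $[t_i]$, apply the identity, and move it back. The set is thus unchanged under all of $H$.

If $w=1$, then $\sigma\in H$ by Lemma B.2. The right side of (B.4) then equals $[t_1]\cdots[t_s][\sigma v\sigma^{-1}]$, which contains the left side.

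Conversely, Lemma B.2 extends $\lambda$ to a homomorphism $F\rtimes H\to Q$ that is trivial on $H$. It sends the right side of (B.4) to $1$. By (B.2), it sends the left side to $w^{-1}q_1wq_1^{-1}$. ∎

### B. The problem in two strips

Represent each of $t_1,\dots,t_s,\sigma$ by steps of unit duration in which all points move linearly. Insert a unit pause before, between and after the steps. For the twists, use fixed rational motions near the head, and for $\Pi(z_{1j})$, use one pass. Each $t_i$ then has duration $O(1)$, and $\sigma$ has duration $O(N_1)$. Motions are extended by rest outside their time intervals.

Given $\rho>0$, associate a *box* with each moving point at time $t$. It is the smallest axis-parallel rectangle containing the path of the point during $[t-\rho,t+\rho]$, enlarged by $\rho$ on each side. The boxes vary continuously with $t$.

There is a rational constant $\rho\in(0,\frac14)$ for which the boxes at any one time are pairwise disjoint and avoid $*$. Indeed, the time window meets at most one step. In a long horizontal translation of a block, its points sweep segments at distinct integer heights, in a band at distance at least $1$ from all other points. In every other step, speeds are bounded above and mutual distances are bounded below by constants.

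**Lemma B.4.** *One can compute rectangles $R_1,R_2$, with $R_i$ of width $O(N_i)$ and height $O(1)$, and a semialgebraic set $V\subset R_1\times R_2$ with the following properties. If (B.4) holds, then $V$ contains the graph of a continuous map $R_1\to R_2$. If it fails and $r<\rho$, then $B(V,r)$ contains the graph of no continuous map $R_1\to\mathbb R^2$.*

*Proof.* **Layout.** Run the loop $v$ at unit speed. Put $R_1=[0,L]\times[0,20]$. In $[0,L]$, place from left to right intervals $J_1,\dots,J_{s+3}$ whose lengths are the durations of
$$t_1,\ \dots,\ t_s,\ v,\ \sigma,\ v.$$
Leave gaps of length $10$ between them and at both ends.

Call the segments $J_i\times\{10\}$ with $i\le s+1$ the *slits*. For $l=1,2,3$, let $S_l$ consist of the points of $R_1$ whose sup-norm distance from the slits and from $\partial R_1$ is at least $l$. Each $S_l$ is a rectangle with $s+1$ holes. Let $Z$ be the closure of $S_1\setminus S_3$.

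In the next two definitions, the first coordinate serves as time.

- The map $P:S_1\to\mathcal C$ follows $t_i$ on $J_i\times[1,9]$ for $i\le s$. It follows $\sigma$ on $J_{s+2}\times[1,19]$ and equals $P_0$ elsewhere.
- The map $b:Z\to\mathbb R^2$ follows $v$ on $J_{s+1}\times[7,9]$ and on $J_{s+3}\times[1,3]$. It equals $*$ elsewhere.

The point $b(x)$ lies outside the boxes at $x$ and at distance at least $\frac12$ from $P(x)$.

**Lifting criterion.** For $l=2,3$, call a continuous map $h:S_l\to\mathbb R^2$ a *solution* if $h(x)\notin P(x)$ everywhere and $h=b$ on $\partial S_l$. A solution exists if and only if (B.4) holds.

To prove this, join the upper left corner of $S_l$ to the top of each hole by arcs on which $P=P_0$, disjoint except for their common start. Cutting along the arcs leaves a disk. Under $(P,b)$, the counterclockwise boundaries of the holes represent $t_1,\dots,t_s,v$. The outer boundary represents $t_1\cdots t_s\sigma v\sigma^{-1}$. A solution sends the arcs to elements of $F$, and the boundary relation of the disk is then (B.4).

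Conversely, realize the conjugating elements in (B.4) along the arcs. This defines a section over the boundary of the disk that is null-homotopic in $\mathcal E$. The bundle pulled back to the disk is trivial, and the fundamental group of its fiber injects into $\pi_1(\mathcal E)$. Hence the section extends over the disk.

**The set $V$.** Choose $R_2$ of the stated size whose interior contains all boxes and the loop $v$. Let $V$ consist of the pairs $(x,y)\in R_1\times R_2$ that satisfy both of the following conditions:

- If $x\in S_1$, then $y$ lies in the interior of no box at $x$.
- If $x\in Z$, then $y=b(x)$.

All the data are rational and piecewise linear, so a formula for $V$ can be computed.

Suppose (B.4) holds. Take a solution on $S_3$ and extend it by $b$ to $S_1$. Whenever its value lies in a box, project that value to the boundary of the box, radially from the corresponding point of $P(x)$. This operation is continuous because the boxes are disjoint, convex and continuous in $x$. Next apply the nearest-point projection onto $R_2$. Neither operation changes $b$. Tietze's theorem now gives an extension $R_1\to R_2$ with graph in $V$.

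Conversely, let a continuous $h$ have its graph in $B(V,r)$ with $r<\rho$. For $x\in S_2$, choose $(x',y')\in V$ at distance less than $\rho$ from $(x,h(x))$. Then $x'\in S_1$. The $\rho$-ball about each point of $P(x)$ lies in a box at $x'$, so $h(x)\notin P(x)$.

If $x\in\partial S_2$, then $x'\in Z$, and hence $\|h(x)-b(x)\|<2\rho<\frac12$. The straight-line homotopy from $h$ to $b$ on $\partial S_2$ therefore avoids $P$. By the homotopy extension property for sections of a bundle, $h$ can be deformed to a solution on $S_2$. Thus (B.4) holds. ∎

### C. Folding the strips

**Lemma B.5.** *For $D\ge2$ and $N\ge2$, one can compute a continuous semialgebraic map $\iota:[0,N^D]\times[0,1]\to[-1,N+1]^D$ such that*
$$\|\iota(z)-\iota(z')\|\ge c\min\{\|z-z'\|,1\},$$
*where $c>0$ depends only on $D$.*

*Proof.* Let $\alpha$ be a unit-speed simple path along grid edges through all points of $\{0,\dots,N\}^D$. Put $\iota(s,t)=\alpha(s)+t\,\nu(s)/10$, with $\nu$ chosen as follows.

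For $D\ge3$, take $\nu=(1,\dots,1)/D$, which is transverse to every coordinate $2$-plane. For $D=2$, take the sum of the two left unit normals at each corner and the left unit normal at each other vertex. Interpolate linearly along the edges.

The part of the ribbon over two consecutive edges has one of finitely many shapes, each bi-Lipschitz embedded. Parts over nonconsecutive edges are at least $\frac12$ apart. ∎

*Proof of Theorem 3.* Put $N=2\lceil(|p|+1)^{1/(n+m)}\rceil$, $N_1=N^n$ and $N_2=N^m$. Then $w=w_p$ has length at most $N_1N_2$. By Lemmas B.1 and B.3, relation (B.4) holds exactly when $p$ halts. Take $R_1$, $R_2$ and $V$ from Lemma B.4.

After rescaling, Lemma B.5 gives maps $\iota_1:R_1\to X$ and $\iota_2:R_2\to B(0,\frac12)\subset\mathbb R^m$ with
$$\|\iota_i(z)-\iota_i(z')\|\ge(c_0/N)\min\{\|z-z'\|,1\},$$
where $c_0>0$ is a rational constant. Put $\delta=c_0\rho/(12N)$. There are continuous maps $\kappa_1:\mathbb R^n\to R_1$ and $\kappa_2:\mathbb R^m\to R_2$ such that
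$$\|y-\iota_i(z)\|\le\delta\quad\Longrightarrow\quad\|\kappa_i(y)-z\|\le\rho/4.\tag{B.5}$$
Indeed, on $B(\iota_i(R_i),\delta)$, let $\kappa_i(y)$ be the average of $z'\in R_i$ with weight $\max\{0,\,2\delta-\|y-\iota_i(z')\|\}$. Every contributing $z'$ is within $\rho/4$ of $z$. Extend $\kappa_i$ by Tietze's theorem.

Define $W_p$ as the set of pairs $(x,\iota_2(y))$, with $x\in X$ and $y\in R_2$, such that
$$(z,y)\in B(V,\rho/4)\quad\text{for every }z\in R_1\text{ with }\|x-\iota_1(z)\|\le\delta.$$
This is a first-order condition computable from $p$. Put $\epsilon_{|p|}=\delta/4$, which has the form stated in the theorem.

If $p$ halts, take a continuous $g$ with graph in $V$. By (B.5), the graph of $\iota_2\circ g\circ\kappa_1$ over $X$ lies in $W_p$. This proves (i).

Now suppose that a continuous $h$ has its graph in $B(W_p,\delta/2)$. For each $z\in R_1$, some $(x,\iota_2(y))\in W_p$ is within $\delta$ of $(\iota_1(z),h(\iota_1(z)))$. Then $(z,y)\in B(V,\rho/4)$, and (B.5) gives $\|\kappa_2(h(\iota_1(z)))-y\|\le\rho/4$. The graph of $\kappa_2\circ h\circ\iota_1$ therefore lies in $B(V,\rho/2)$. By Lemma B.4, relation (B.4) holds, so $p$ halts. This proves (ii). ∎
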